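# Convergence of Asynchronous Dynamic Federated Learning: A Short Proof and a Corrected Drift Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL), the server averages its current model with local models trained from outdated copies. Chang, Hosseinalipour, Chiang and Brinton bounded the average squared gradient norm of one such scheme, `DMA-FL`, under arbitrary device scheduling and time-varying data. We give a short proof based on one observation: the slack in the bound after an aggregation is at least a convex combination of two earlier slacks, so it never becomes negative. For a fixed global loss, this yields their inequality with every printed constant matched or improved. For a drifting loss, the printed inequality is false. The same proof then gives it with only the drift term changed, and the new drift coefficient is optimal. We assume a learning rate of at most $1/\beta$, where $\beta$ is the smoothness constant; the original proof assumes less than $1/(2\beta)$.

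## I. Introduction

Asynchronous FL lets a server use each device's work on arrival, at the cost of that work being out of date. The main theorem of Chang et al. [1, Theorem 1] quantifies this cost for `DMA-FL`. It bounds the average squared gradient norm by six terms, which account for (a) the decrease in loss, (b) data heterogeneity, (c) sampling noise, (d) regularization, (e) staleness, and (f) concept drift. Our goal is a short and complete proof. All references to [1] are to its arXiv version with appendices.

### A. The `DMA-FL` Bound and Technical Considerations

*1) Stale models:* The proof in [1] telescopes the loss along consecutive global models. It must therefore convert the loss at a stale model into the loss at the current one. It does so through a distance estimate that is stated without derivation and can fail (Example 4 in Appendix C). Our proof makes no such conversion.

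*2) Learning rate:* The statement in [1] does not restrict the learning rate $\eta$, but its proof takes $\eta<1/(2\beta)$. Some restriction is necessary (Example 1). We use $\eta\le1/\beta$.

*3) Concept drift:* The proof in [1] works with one fixed loss and appends term (f) near the end. When the loss does change, that term is too small, and the printed inequality is false (Example 2). It must be divided by the aggregation weight, and it must count drift at all devices and all times (Example 3). This is the only term we enlarge.

## II. Related Work

**Asynchronous FL with Model Mixing:** The aggregation rule and its combination with regularized local training come from FedAsync, by Xie, Koyejo and Gupta [2]. We take two ideas from their analysis: adding the regularizer to the global loss, and applying weak convexity to the server update. The explicit bound with scheduling and drift is due to [1], whose treatment of mini-batch noise we follow. We know of no other proof of that bound. Both [1] and [2] estimate the loss gap between stale and current models by smoothness. A recent analysis of buffered parameter averaging [3] likewise isolates and bounds a staleness remainder.

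**Asynchronous Additive Updates:** When the server adds a stale increment to its model, sharper guarantees are known [4]–[6], notably through virtual iterates [5], [6]. These results concern a different algorithm, since mixing also pulls the server toward the stale model.

**Biased SGD and Delayed Recursions:** Our local step is the descent inequality for biased stochastic gradient descent (SGD), as in Ajalloeian and Stich [7], and we rederive it. Comparing a delayed recursion with an explicit sequence by induction is also an established technique. Feyzmahdavian and Johansson [8, Lemmas 3.1–3.3] treat recursions whose weights sum to less than one. Here the weights sum to one, and the new point is that the desired bound itself serves as the comparison sequence.

### A. Outline and Summary of Contributions

- After fixing the model (Sec. III), we bound the distance between nearby global models by one application of Jensen's inequality per step (Lemma 1).
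- We prove the convergence bound by induction on its slack (Theorem 1), for every staleness and every aggregation weight. No result of [1] or [2] is used.
- We recover terms (a)–(e) of [1] as printed (Corollary 1) and show that the change to (f) is unavoidable (Appendix C).

## III. System Model

### A. Setup and Overview

A server and $I$ devices train several models. The theorem of [1] concerns one task under a given schedule, so we omit the task index. The schedule, datasets and hyperparameters are deterministic. The only randomness is in the mini-batches.

The server produces models $w_0,\dots,w_G$ at times $0=t_0\le\dots\le t_G$, counted in seconds. Aggregation $n\in\{0,\dots,G-1\}$ uses one upload, from a device $i_n$ that started from $w_{\tau_n}$. The staleness is at most $K$:
$$\max\{0,n-K\}\le\tau_n\le n.$$
The scheduling tensor of [1] is $X_i^{g,n}=\mathbf 1\{i=i_n,\ g=\tau_n\}$. Each triple sum weighted by this tensor thus becomes a single sum over $n$.

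### B. ML Model Training

*1) Task Formulation:* At time $t$, device $i$ holds a finite dataset $\mathcal D_i(t)$. Let $F_i(w,\mathcal D)$ be the mean of its per-sample loss $L_i(w,d)$ over $d\in\mathcal D$. The global loss at index $n$ is
$$F^{(n)}(w)=\frac1I\sum_{i=1}^I F_i\big(w,\mathcal D_i(t_n)\big).\tag{1}$$
Upload $n$ is trained on $\mathcal D^{[n]}=\mathcal D_{i_n}(t_{\tau_n})$, which has $D_n$ points.

*2) Local Updates and Global Aggregations:* Device $i_n$ sets $x_0=w_{\tau_n}$ and takes $e_n$ steps
$$x_{\ell+1}=x_\ell-\eta_nv_\ell,\qquad v_\ell=\nabla F_{i_n}(x_\ell,\mathcal B_\ell)+\rho(x_\ell-x_0).\tag{2}$$
Here $\rho\ge0$, $1\le e_n\le e_{\max}$ and $0<\eta_{\min}\le\eta_n\le\eta_{\max}$. Each $\mathcal B_\ell$ is an independent, uniformly random subset of $\mathcal D^{[n]}$ of size $B_n$. The device uploads $z_n=x_{e_n}$, and the server sets
$$w_{n+1}=(1-\alpha)w_n+\alpha z_n,\qquad 0<\alpha<1.\tag{3}$$
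We write $a_n=w_{\tau_n}-z_n=\eta_n\sum_{\ell<e_n}v_\ell$ for the local displacement. The quantity to be bounded is
$$\mathsf{Conv}=\frac1G\sum_{n<G}\gamma_n,\qquad \gamma_n=\mathsf E\big\|\nabla F^{(\tau_n)}(w_{\tau_n})\big\|^2.$$

## IV. Convergence Analysis

### A. Assumptions and Definitions

Each assumption below is a hypothesis of [1, Theorem 1] or follows from one by averaging over samples and devices. We do not need the loss to be bounded below.

**Assumption 1** (Smoothness). Every $\nabla F^{(n)}$ is $\beta$-Lipschitz.

**Assumption 2** (Data Variability). For all $w$ and all $d,d'\in\mathcal D^{[n]}$,
$$\|\nabla L_{i_n}(w,d)-\nabla L_{i_n}(w,d')\|\le\Theta\|d-d'\|.$$

**Assumption 3** (Weak Convexity). Every $F^{(n)}+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 4** (Model Dissimilarity). The local iterates of upload $n$ satisfy
$$\|\nabla F^{(\tau_n)}(x_\ell)-\nabla F_{i_n}(x_\ell,\mathcal D^{[n]})\|^2\le\delta_n.$$

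**Assumption 5** (Bounded Gradients). For every upload, $\|\nabla F^{(\tau_n)}(w_{\tau_n})\|^2\le V_1$ and $\|v_\ell\|^2\le V_2$ for $\ell<e_n$.

**Definition 1** (Constants). Let $\tilde S_n=\frac1{D_n-1}\sum_{d\in\mathcal D^{[n]}}\|d-\bar d\|^2$ be the variance of $\mathcal D^{[n]}$ about its mean $\bar d$, with $\tilde S_n=0$ if $D_n=1$. Set
$$\sigma_n^2=\Big(1-\frac{B_n}{D_n}\Big)\frac{\Theta^2\tilde S_n}{B_n},\qquad s_n=\sum_{k=1}^n(K\alpha)^k,\qquad \mu=\min\{\rho,\beta\},$$
$$A_n=\eta_ne_n\sqrt{V_2},\qquad A=\eta_{\max}e_{\max}\sqrt{V_2},\qquad C=2\eta_{\max}\sqrt{V_1V_2}.$$

Thus $\|a_n\|\le A_n\le A$. The sequence $s_n$ is nondecreasing, with $s_0=0$ and $s_{n+1}=K\alpha(1+s_n)$. A $\beta$-smooth function is $\beta$-weakly convex, so every $F^{(n)}$ is $\mu$-weakly convex.

### B. Data Evolution and Device Scheduling

**Definition 2** (Concept Drift). Let $\Delta_i(t)\ge0$ satisfy, for all $w$,
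$$\tfrac1I\big(F_i(w,\mathcal D_i(t))-F_i(w,\mathcal D_i(t-1))\big)\le\Delta_i(t).$$
This is the active drift of [1] while device $i$ computes, and its idle drift otherwise.

**Definition 3** (Cumulative Drift). A cumulative drift is a sequence $\Gamma_n$ with $\Gamma_0=0$ and
$$F^{(n+1)}(w)-F^{(n)}(w)\le\Gamma_{n+1}-\Gamma_n\quad\text{for all }w.$$

By (1), one valid choice is $\Gamma_n=\sum_i\sum_{t=1}^{t_n}\Delta_i(t)$. For a fixed global loss, $\Gamma_n=0$ is valid.

Let $\mathcal T_n$ be the local period of device $i_n$ that ends with upload $n$, including its idle, downlink, computation and uplink time. After multiplication by $G\eta_{\min}$, the inequality printed in [1, Theorem 1] reads
$$
\begin{aligned}
G\eta_{\min}\mathsf{Conv}\le{}&\underbrace{\frac2\alpha\mathsf E\big[F^{(0)}(w_0)-F^{(G)}(w_G)\big]}_{(a)}+\underbrace{\sum_{n<G}\eta_ne_n\delta_n}_{(b)}+\underbrace{\sum_{n<G}\frac{4(D_n-1)}{D_n}\beta\eta_n^2e_n\sigma_n^2}_{(c)}\\
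&+\underbrace{\sum_{n<G}\big(2\rho A_n^2+\rho^2\eta_n^3e_n(e_n-1)V_2\big)}_{(d)}\\
&+\underbrace{\sum_{n<G}\big(2A\sqrt{V_1s_n}+(\beta+2)A^2s_n\big)}_{(e)}+\underbrace{2\sum_{n<G}\sum_{t\in\mathcal T_n}\Delta_{i_n}(t)}_{(f)}.
\end{aligned}\tag{4}
$$
The printed formula suppresses the dataset argument of the loss. In (4), each global model is paired with the dataset of the same index, as in the definition of the global loss in [1]. The proof of Theorem 1 below never uses (1), so it also covers the reading in which one fixed function replaces every $F^{(n)}$ in the assumptions and the bound.

### C. Model Performance Characterization

We first control the distance between global models whose indices differ by at most $K$.

**Lemma 1** (Distance between Two Global Models). *For $0\le m\le n\le G$ with $n-m\le K$, every realization satisfies*
$$(1-\alpha)\|w_n-w_m\|^2\le\alpha\sum_{k=m}^{n-1}\big(A_k^2+A^2s_k\big)\le A^2s_n.\tag{5}$$

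*Proof.* The case $m=n$ is trivial. Otherwise the sum has at most $K$ terms, each at most $A^2(1+s_{n-1})$, which gives the second inequality.

For the first, use strong induction on $n$. Let $n+1-K\le m\le n$. By (3),
$$w_{n+1}-w_m=(1-\alpha)^2\,\frac{w_n-w_m}{1-\alpha}+\alpha\,(w_{\tau_n}-w_m)+\alpha(1-\alpha)\,\frac{-a_n}{1-\alpha}.$$
The weights $(1-\alpha)^2$, $\alpha$ and $\alpha(1-\alpha)$ sum to one. Jensen's inequality, multiplied by $1-\alpha$, gives
$$(1-\alpha)\|w_{n+1}-w_m\|^2\le(1-\alpha)\|w_n-w_m\|^2+\alpha\Big[(1-\alpha)\|w_{\tau_n}-w_m\|^2+\|a_n\|^2\Big].$$
Both $\tau_n$ and $m$ lie in $[n-K,n]$, so the induction hypothesis bounds the bracket by $A^2s_n+A_n^2$. Applying the hypothesis to the first term as well completes the step. ∎

Our main result follows.

**Theorem 1** (Model Convergence). *Let Assumptions 1–5 hold, and let $\beta\eta_n\le1$ for all $n$. For every schedule and every cumulative drift $\Gamma$,*
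$$
\begin{aligned}
G\eta_{\min}\mathsf{Conv}\le{}&\frac2\alpha\mathsf E\big[F^{(0)}(w_0)-F^{(G)}(w_G)\big]+\frac2\alpha\Gamma_G\\
&+\sum_{n<G}\Big(\eta_ne_n\delta_n+\beta\eta_n^2e_n\sigma_n^2+2\rho A_n^2+C\min\{1,s_n\}+\mu A^2s_n\Big).
\end{aligned}\tag{6}
$$

*Proof.* See Appendix A. ∎

**Corollary 1** (The Bound of Chang et al.). *Under the same hypotheses:*

1. *If the global loss does not depend on $n$, then (4) holds as printed, and even without (f).*
2. *In general, (4) holds with (a)–(e) as printed and (f) replaced by*
$$(f^\star)=\frac2\alpha\sum_{i=1}^I\sum_{t=1}^{t_G}\Delta_i(t).$$
*If each device's drift vanishes outside its own periods $\mathcal T_n$, then $(f^\star)=(f)/\alpha$.*

*Proof.* See Appendix B. ∎

The proof dispenses with three parts of the argument in [1]. First, the recursion for model differences over the scheduling tensor is replaced by Lemma 1. Second, the regularizer is not estimated as a gradient error, because it cancels once it is added to the global loss too. Third, the gap between the stale and current losses is never estimated. The stale loss stays in the recursion, where the induction hypothesis applies to it.

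**Interpretation of Results:**

- Terms (a) and (b) are unchanged. Term (c) shrinks by a factor of at least two, and (d) loses its cubic part.
- The first part of (e) is now at most $C$ per aggregation, whatever the staleness and the number of local steps.
- In the second part of (e), $\min\{\rho,\beta\}$ replaces $\beta+2$. This part vanishes when $\rho=0$. For $\mu>0$ and $K\alpha>1$ it still grows geometrically, as in [1].
- Drift has the same factor $2/\alpha$ as term (a). A small aggregation weight slows learning but does not slow the data.

## V. Conclusion

We proved the `DMA-FL` convergence bound from a descent inequality, a distance estimate and an induction on the slack. The argument matches or improves every printed constant in the five terms unrelated to drift. The printed drift term is not valid in general, and we replaced it by one with the optimal coefficient.

## Appendix A: Proof of the Convergence Bound (6)

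Replace $F^{(n)}$ by $F^{(n)}-\Gamma_n$. This preserves Assumptions 1–5 and absorbs the drift term of (6) into the first term. We may therefore assume that $\Gamma_G=0$ and $F^{(n+1)}\le F^{(n)}$ pointwise. Write
$$f_n=\mathsf EF^{(n)}(w_n),\qquad p_n=\eta_ne_n\delta_n+\beta\eta_n^2e_n\sigma_n^2,\qquad \psi_n=(1-\alpha)\mathsf E\|w_n-w_{\tau_n}\|^2.$$
Fix $n<G$ and abbreviate $\tau=\tau_n$.

**Step 1: Local training.** Let $H(x)=F^{(\tau)}(x)+\frac\rho2\|x-w_\tau\|^2$. Let $\mathsf E_\ell$ denote expectation over $\mathcal B_\ell$ alone, and put $\bar v_\ell=\mathsf E_\ell v_\ell$. The regularizer cancels in $\nabla H(x_\ell)-\bar v_\ell$, so Assumption 4 says
$$\|\nabla H(x_\ell)\|^2+\|\bar v_\ell\|^2\le\delta_n+2\langle\nabla H(x_\ell),\bar v_\ell\rangle.\tag{7}$$

We use the variance formula for sampling without replacement [9]. The mean of a uniform $B$-subset of $y_1,\dots,y_D$, with $D\ge2$, is unbiased and has mean squared error $(1-B/D)S/B$, where
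$$S=\frac1{D-1}\sum_k\|y_k-\bar y\|^2=\frac1{2D(D-1)}\sum_{k,k'}\|y_k-y_{k'}\|^2.$$
For the per-sample gradients, the last expression and Assumption 2 give $S\le\Theta^2\tilde S_n$. Hence $\mathsf E_\ell\|v_\ell\|^2\le\|\bar v_\ell\|^2+\sigma_n^2$, which also holds trivially if $D_n=1$.

Since $H$ is $(\beta+\rho)$-smooth and $\|v_\ell\|^2\le V_2$,
$$
\begin{aligned}
2\mathsf E_\ell H(x_{\ell+1})-2H(x_\ell)&\le-2\eta_n\langle\nabla H(x_\ell),\bar v_\ell\rangle+\beta\eta_n^2\big(\|\bar v_\ell\|^2+\sigma_n^2\big)+\rho\eta_n^2V_2\\
&\le-\eta_n\|\nabla H(x_\ell)\|^2+\eta_n\delta_n+\beta\eta_n^2\sigma_n^2+\rho\eta_n^2V_2,
\end{aligned}
$$
where the second line uses (7) and $\beta\eta_n\le1$. Take expectations, sum over $\ell<e_n$, and keep only the gradient term with $\ell=0$. As $\nabla H(x_0)=\nabla F^{(\tau)}(w_\tau)$ and $e_n\eta_n^2V_2\le A_n^2$, we obtain
$$\mathsf E\big[2F^{(\tau)}(z_n)+\rho\|a_n\|^2\big]\le2f_\tau-\eta_n\gamma_n+p_n+\rho A_n^2.\tag{8}$$
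Also, (7) at $\ell=0$ and Assumption 5 give $\gamma_n\le\delta_n+2\sqrt{V_1V_2}$, so
$$\eta_n\gamma_n\le p_n+C.\tag{9}$$

**Step 2: Aggregation.** Apply the $\mu$-weak convexity of $F^{(n)}$ to (3), and use $F^{(n+1)}\le F^{(n)}\le F^{(\tau)}$:
$$F^{(n+1)}(w_{n+1})\le(1-\alpha)F^{(n)}(w_n)+\alpha F^{(\tau)}(z_n)+\frac\mu2\alpha(1-\alpha)\|w_n-z_n\|^2.$$
Since $\|w_n-z_n\|^2\le2\|w_n-w_\tau\|^2+2\|a_n\|^2$ and $2\mu\|a_n\|^2\le\rho\|a_n\|^2+\rho A_n^2$, inequality (8) yields
$$\frac2\alpha\big[f_{n+1}-(1-\alpha)f_n-\alpha f_\tau\big]\le p_n+2\rho A_n^2-\eta_n\gamma_n+2\mu\psi_n.\tag{10}$$

**Step 3: The slack.** Define
$$r_k=p_k+2\rho A_k^2+C\min\{1,s_k\}+\mu A^2s_k-\eta_k\gamma_k,\qquad Z_m=\frac2\alpha(f_0-f_m)+\sum_{k<m}r_k.$$
Because $\eta_k\ge\eta_{\min}$, it suffices to show that $Z_G\ge0$.

By (9) and $\mu\le\rho$,
$$r_k\ge\mu(A_k^2+A^2s_k)-C(1-s_k)_+,$$
where $(x)_+=\max\{x,0\}$. Moreover,
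$$\alpha\sum_{k=\tau}^{n-1}(1-s_k)_+\le\min\{1,s_n\}.$$
Indeed, the sum is empty for $n=0$, and $s_n\ge K\alpha$ for $n\ge1$. If $K\alpha\le1$, the left side is at most $K\alpha$. If $K\alpha>1$, only $k=0$ can contribute, so it is at most $\alpha$.

These two estimates and the first inequality of Lemma 1 give
$$\alpha\sum_{k=\tau}^{n-1}r_k\ge\mu\psi_n-C\min\{1,s_n\}.\tag{11}$$
By (10), (11) and the second inequality of Lemma 1,
$$
\begin{aligned}
Z_{n+1}-(1-\alpha)Z_n-\alpha Z_\tau&=r_n+\alpha\sum_{k=\tau}^{n-1}r_k-\frac2\alpha\big[f_{n+1}-(1-\alpha)f_n-\alpha f_\tau\big]\\
&\ge\mu\big(A^2s_n-\psi_n\big)\ge0.
\end{aligned}
$$
Since $Z_0=0$ and $\tau_n\le n$, strong induction gives $Z_G\ge0$. ∎

## Appendix B: Proof of Corollary 1

Compare (6) with (4) term by term.

- Terms (a) and (b) coincide.
- For (c), we have $4(D_n-1)/D_n\ge2$ if $D_n\ge2$, and $\sigma_n=0$ if $D_n=1$.
- The additional summand in (d) is nonnegative.
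- For (e), use $C\le2A\sqrt{V_1}$, $\min\{1,s_n\}\le\sqrt{s_n}$ and $\mu\le\beta$.

Part 1 follows by taking $\Gamma_n=0$, and part 2 by taking $\Gamma_n=\sum_i\sum_{t=1}^{t_n}\Delta_i(t)$. The last assertion holds because the local periods of any one device are disjoint. ∎

## Appendix C: Counterexamples

On $\mathbb R^2$, let $\phi(w)=\|w\|^2/2$ for $\|w\|\le1$ and $\phi(w)=\|w\|-1/2$ otherwise. This function is nonnegative, convex, $1$-smooth and $1$-Lipschitz. Each device holds one point $d=(c,b)$ with $b\ge0$, has loss $\phi(w-c)+b$, and takes one local step with a constant rate $\eta\le4$.

Take any $\rho\in[0,1/100]$, together with $\beta=V_1=1$ and $V_2=1.1$. The hypotheses stated in [1] then hold, with the gradient bounds valid at every local iterate, and everywhere if $\rho=0$. Term (c) is zero. In Examples 1 and 2 there is one device and $K=0$, so (b) and (e) are zero too. Let $u=(1,0)$.

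**Example 1** (A learning-rate condition is needed). Take static data $c=0$, $b=0$, with $G=1$, $w_0=u$, $\alpha=1/2$ and $\eta=4$. Then $w_1=-u$, so $(a)=(f)=0$. The left side of (4) is $4$, while $(d)<1$.

**Example 2** (The printed drift term fails). Take $\alpha=\eta=1/4$, $G=200$, $t_n=n$ and $b=0$. Note that $\eta<1/(2\beta)$. Put
$$u_n=\big(\cos(2\pi n/G),\ \sin(2\pi n/G)\big),\qquad c_n=-u_n-\frac1{16}\sum_{k<n}u_k,$$
and let the data point have center $c_n$ at time $n$. Starting from $w_0=0$, induction gives $w_n=c_n+u_n$ and $\nabla F^{(n)}(w_n)=u_n$. The left side of (4) is therefore $G/4=50$.

Both the model and the data return to their initial values, so $(a)=0$. Since $\phi$ is $1$-Lipschitz, we may take
$$\Delta_1(n+1)=\|c_{n+1}-c_n\|\le\frac1{16}+\frac{2\pi}G.$$
Thus $(f)\le25+4\pi$ and $(d)<1$, and the right side of (4) is less than $39$.

**Example 3** (The corrected coefficient is optimal). Let all devices start with $c=0$ and $b=0$, and let $w_0=0$, so that the model never moves. At any one second of training, raise $b$ at any one device to $I\Lambda$, where $\Lambda>0$. The total drift is $\Lambda$, the left side of (4) is zero, and $(a)=-2\Lambda/\alpha$. Terms (b)–(e) do not depend on $\Lambda$.

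Letting $\Lambda\to\infty$ shows that any valid replacement for (f) that is linear in the drifts must give each $\Delta_i(t)$ a coefficient of at least $2/\alpha$. This is its coefficient in $(f^\star)$.

**Example 4** (The distance estimate in [1] fails). Appendix A of [1] asserts $\|w_n-w_{\tau_n}\|^2\le A^2s_n$, which is the outer inequality of (5) without the factor $1-\alpha$. Take two devices with centers $-10u$ and $10u$ that upload alternately, in that order. Let $w_0=0$, $\eta=1/4$, $\alpha=3/4$ and $(\tau_0,\tau_1,\tau_2)=(0,0,1)$, so that $K=1$.

Then $w_1=-\alpha\eta u$ and $w_2=\alpha^2\eta u$. Since $s_2=21/16>1.1$,
$$\|w_2-w_{\tau_2}\|^2=\eta^2s_2^2>1.1\,\eta^2s_2=A^2s_2.$$
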